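# Depth-based inference in sparse multitask regression beyond the root-$n$ sparsity barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimates and confidence sets for one row of the coefficient matrix in multitask regression with $n$ samples, $p$ predictors, $q$ responses and at most $s$ non-zero rows, where $s$ is known. The design and errors are Gaussian with known eigenvalue bounds, $p,q\to\infty$, and $s\log p=o(n)$. The design covariance is unknown and need not have a sparse inverse, and non-zero rows may be arbitrarily small. Existing guarantees in this setting stop near $s=\sqrt n$. We show that the Euclidean error of classical least squares is attainable uniformly when $s\log p=o(\sqrt{nq})$, and that the error of an oracle knowing the support is attainable uniformly when $s\log p=o(q)$. For $2\le s\le p^{1/3}$, the first condition is necessary, the second boundary has the right order, and the minimax rate is $\sqrt{q/n}+s\log p/n$. The first result is achieved by maximizing a data depth, and in polynomial time if the error covariance is known. The oracle result is achieved in polynomial time without that knowledge.

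## 1 Introduction

We work with $q$ linear regressions that share a design:
$$Y=XB+E .$$
Here $X$ is $n\times p$, the rows of $E$ are independent $\mathcal N_q(0,\Sigma)$ vectors, and at most $s$ of the rows $b_1,\dots,b_p$ of $B$ are non-zero. Our target is $\theta=b_1\in\mathbb R^q$, the effect of one predictor on all responses. An example is the effect of a treatment on many gene expressions, adjusted for many possible confounders.

Row-level penalties estimate $B$ and its support well (Lounici et al., 2011; Obozinski et al., 2011). Majumdar and Chatterjee (2016) built nonconvex penalties of this kind from the depth of a row with respect to a reference distribution. For fixed $p$, $q$ and $B$, their one-step LARN estimate has the limit law of least squares on the true support. They left open how to treat small signals, and what can be gained by choosing the reference distribution. Small signals are a real obstacle: in fixed dimension, the oracle property of a sparse estimator is never uniform in the parameter (Leeb and Pötscher, 2008).

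Uniform inference is usually obtained by debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). This gives up the oracle variance and requires $s\log p=o(\sqrt n)$. For one response and unknown design covariance, that requirement cannot be removed (Ren et al., 2015; Cai and Guo, 2017). Grouped and multitask versions also need $s\lesssim\sqrt n$ (Mitra and Zhang, 2016; Chevalier et al., 2020). In the work closest to ours, Bellec and Romon (2021) allow larger $s$ if the design covariance is known or its inverse has a sparse column.

In this paper we show that many responses relax both limitations, without either assumption on the design covariance. The reason is that the bias due to the unknown support need only be paid once, not once per response. Collier and Dalalyan (2019) found a related effect for sums of sparse Gaussian mean vectors, using a computationally demanding estimator. With $k=s\log p$, and under the assumptions in the abstract, our results are as follows.

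| Benchmark for $\Vert\hat\theta-\theta\Vert$ | Attained if | Converse, for $2\le s\le p^{1/3}$ |
|---|---|---|
| Classical least squares (polynomial time if $\Sigma$ is known) | $k=o(\sqrt{nq})$ | Impossible otherwise |
| Support oracle (polynomial time, $\Sigma$ unknown) | $k=o(q)$ | Impossible if $k\ge 80q$ |
| Classical least squares (polynomial time, $\Sigma$ unknown) | $k=o(\max\{q,\sqrt n\,q^{1/4}/\log q\})$ | Matched up to logarithms by a bound for low-degree polynomials |

Proofs are collected in the appendix.

## 2 Depth-based debiasing

### 2.1 Setup

The rows of $X$ are independent $\mathcal N_p(0,C)$ vectors, independent of $E$, and $x_j$ is the $j$-th column. We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $\kappa\ge3$, let $p\ge3$, and assume:

(A1) The set $S=\{1\}\cup\{j:b_j\neq0\}$ has at most $s$ elements.

(A2) $C\succeq\kappa^{-1}I$, and $u^TCu\le\kappa\|u\|^2$ for all $s$-sparse $u$.

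(A3) $\kappa^{-1}I\preceq\Sigma\preceq I$.

Let $\mathcal P$ be the class of such $(B,C,\Sigma)$, and $\mathcal P_I$ the subclass with $\Sigma=I$. Our procedures use $s$ and $\kappa$. The positive constants $c,K$ depend only on $\kappa$ and may change between occurrences. The tuning constants $K_0,\dots,K_3$ are chosen large enough, in that order, depending only on $\kappa$.

Put $m=\operatorname{Tr}\Sigma$, $V=(C^{-1})_{11}$ and $V_S=[(C_{SS})^{-1}]_{11}\le V$. In classical asymptotics, least squares on all predictors has mean squared error $Vm/n$ for $\theta$, and least squares on $S$ has $V_Sm/n$. All our limits are taken with $p,q\to\infty$ and $k=o(n)$. We call $\hat\theta$ *efficient* on a class if, for every $\eta>0$,
$$\sup\ \mathbb P\big(n\|\hat\theta-\theta\|^2>(1+\eta)Vm\big)\to0 ,$$
the supremum being over the class. We call it *oracle efficient* if this holds with $V_S$ in place of $V$.

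### 2.2 Motivation

Following Javanmard and Montanari (2014), define the weights
$$a_0=\arg\min\{\|a\|:\ a\in\mathbb R^n,\ \|X^Ta-e_1\|_\infty\le\mu\},\qquad \mu=K_0\sqrt{\log p/n}.$$
Whenever a program is infeasible, its output is set to zero. The debiased version of an estimate $\bar B$ is
$$\bar b_1+(Y-X\bar B)^Ta_0=\theta+E^Ta_0+r,\qquad r=(\bar B-B)^T(e_1-X^Ta_0).\tag{2.1}$$
Given $X$, the term $E^Ta_0$ is $\mathcal N_q(0,\|a_0\|^2\Sigma)$, with length of order $\sqrt{q/n}$.

The usual bound $\|r\|\le\mu\sum_j\|\bar b_j-b_j\|$ has order $s\sqrt{q\log p}/n$ even for least squares on $S$. So $q$ cancels, and the $\sqrt n$ barrier appears. We use instead
$$\|r\|\le\mu\max_{\|v\|=1}\|(\bar B-B)v\|_1 .\tag{2.2}$$
Each direction $v$ defines a sparse regression with the single response $Yv$. The task is to be accurate in all directions at once.

### 2.3 The deepest point

For a response matrix $Y'$, let $\mathcal T_\lambda(Y')$ be obtained by minimizing
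$$\frac1{2n}\|Y'-XB'\|_F^2+\lambda\sum_j\|b'_j\|$$
over $B'$ and keeping only the $s$ longest rows of the solution. We use two levels,
$$\lambda=K_1\sqrt{\frac{k+q}{ns}},\qquad \lambda_0=K_1\sqrt{\frac{q+\log p}{n}} .$$
The second gives a pilot fit $\hat B_0=\mathcal T_{\lambda_0}(Y)$ and an estimate $\hat m=\|Y-X\hat B_0\|_F^2/n$ of $m$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. For $v\in\mathcal N$, put $\hat\beta(v)=\mathcal T_\lambda(Yv)$ and $\hat t(v)=\hat\beta_1(v)+a_0^T(Yv-X\hat\beta(v))$. Define
$$D(\vartheta)=\Big(1+\max_{v\in\mathcal N}|v^T\vartheta-\hat t(v)|\Big)^{-1},$$
and let $\hat\theta_D$ maximize $D$. This is an unscaled projection depth (Zuo, 2003), with the debiased lasso in place of the median. Combining directional estimates in this way is familiar from robust mean estimation (Lugosi and Mendelson, 2019).

**Theorem 2.1.** *Assume (A1)–(A3) and $k\le cn$. With probability at least $1-K/p$, we have $c\le n\|a_0\|^2\le V+K\sqrt{k/n}$ and*
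$$\|\hat\theta_D-\theta-E^Ta_0\|\le K\sqrt{k(k+q)}\,/\,n .$$

The remainder is $o(\sqrt{q/n})$ when $k=o(\sqrt{nq})$. However, the number of fits is exponential in $q$.

## 3 The AREF algorithm

### 3.1 Formulation

Take the reference distribution $\mathcal N_q(0,W^{-1})$. The halfspace depth of a row $b$ is then a function of $\|W^{1/2}b\|$, and a LARN step from the origin uses a multiple of the penalty $\sum_j\|W^{1/2}b_j\|$. Measuring residuals in the same metric and truncating gives
$$\hat B_W=\mathcal T_\lambda(YW^{1/2})\,W^{-1/2},\qquad W\succ0,\quad\operatorname{Tr}W=1 .$$
This fit is accurate in the directions to which $W$ gives weight. We repeatedly move weight to directions that have been fitted badly, and then average. We call this *Averaging over REFerence distributions* (AREF).

The input is a symmetric matrix $\Sigma_0$ and a number $\zeta\ge\|\Sigma-\Sigma_0\|$. Use $(\Sigma,0)$ if $\Sigma$ is known, and $(0,1)$ otherwise. Set
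$$\rho=k+q+\sqrt{nq}+n\zeta,\qquad\alpha=(K_2q^2\rho)^{-1},\qquad N=\lceil q^2\log(2q)\rceil .$$

1. For $t=1,\dots,N$, compute
$$U_t=\frac{\exp(\alpha\sum_{i<t}G_i)}{\operatorname{Tr}\exp(\alpha\sum_{i<t}G_i)},\qquad W_t=\frac{U_t+I/q}{2},$$
$$G_t=(Y-X\hat B_{W_t})^T(Y-X\hat B_{W_t})-n\Sigma_0 .$$
2. Put $\bar B=N^{-1}\sum_t\hat B_{W_t}$.
3. Return the debiased row (2.1), denoted $\hat\theta_A$.

The update is the matrix multiplicative weights rule (Arora and Kale, 2007), which Dong et al. (2019) used for robust mean estimation.

**Theorem 3.1.** *Assume (A1)–(A3) and $k\le cn$. With probability at least $1-K/p-e^{-5q}$,*
$$\max_{\|v\|=1}\|(\bar B-B)v\|_1\le K\sqrt{s\rho/n},\qquad \|\hat\theta_A-\theta-E^Ta_0\|\le K\sqrt{k\rho}\,/\,n .$$
*In particular, if $\Sigma$ is known, then $\|\hat\theta_A-\theta\|=O_P(\sqrt{q/n}+k/n)$ uniformly.*

*Remark.* The term $\sqrt{nq}$ in $\rho$ is the cost of finding bad directions from residuals. It adds $(k/n)\sqrt{q/n}$ to the squared remainder. This is the geometric mean of $k^2/n^2$ and $q/n$, so it changes neither the rate nor the boundary for efficiency.

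### 3.2 A refined estimate and its oracle properties

The weights $a_0$ guard against confounding by every predictor, which is why the variance bound is $V$ rather than $V_S$. With many responses we can estimate the bias of shorter weight vectors, and use one whose bias is small. Let
$$\mathcal A=\{a=Xu/n:\ x_1^Ta=1,\ \|u\|\le2\kappa,\ \|u\|_1\le2\kappa\sqrt s\},\qquad\epsilon=\Big(\frac k{\min(n,q)}\Big)^{1/4}.$$
Compute $\hat\theta_A$ with $(\Sigma_0,\zeta)=(0,1)$, and define
$$Q(a)=\|Y^Ta-\hat\theta_A\|^2-\hat m\|a-a_0\|^2+\epsilon q\|a\|^2 .$$
The first two terms estimate the squared bias of $Y^Ta$. Comparing a biased estimate with an unbiased one follows Green and Strawderman (1991), and nonconvex corrected quadratics were studied by Loh and Wainwright (2012).

As in LARN and Zou and Li (2008), we replace the concave term by its tangent. Starting from $a^{(0)}=a_0$, solve the convex problems
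$$a^{(t+1)}=\arg\min_{a\in\mathcal A}\ \{Q(a)+\hat m\|a-a^{(t)}\|^2\}.$$
Among $1\le t\le\lceil\epsilon^{-4}\rceil$, choose the $t$ with the shortest step $\|a^{(t+1)}-a^{(t)}\|$. Put $\hat a=a^{(t+1)}$ and $\hat\theta_O=Y^T\hat a$.

**Theorem 3.2.** *Assume (A1)–(A3) and $k\le c\min(n,q)$. There is a vector $a_*$, depending only on $(X,B)$, such that with probability at least $1-K/p-e^{-5q}$,*
$$n\|\hat\theta_O-\theta-E^Ta_*\|^2\le K\epsilon q,\qquad n\|\hat a-a_*\|^2\le K\epsilon,\qquad c\le n\|a_*\|^2\le V_S+K\epsilon^2 .$$

Given $X$, the leading term is $\mathcal N_q(0,\|a_*\|^2\Sigma)$. Its scale can be estimated and is asymptotically no larger than the oracle's. No condition is placed on the sizes or directions of the non-zero rows.

### 3.3 Unknown error covariance

When $\Sigma$ is unknown, Theorem 3.1 gives efficiency only for $k=o(q)$. For smaller $q$, a simpler method gives a wider range. Let $\bar s=\lceil K_3s\log(2q)\rceil$ and $\bar k=\bar s\log p$. Starting from the support of $\hat B_0$, repeatedly add the predictor that most reduces the total residual sum of squares, until $\min(\bar s,p)$ predictors are present. Let $\hat\theta_F$ be the debiased row (2.1) of the resulting least squares fit.

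**Theorem 3.3.** *Assume (A1)–(A3) and $\bar k\le cn$. With probability at least $1-K/p$,*
$$\|\hat\theta_F-\theta-E^Ta_0\|\le K\sqrt{\bar k(q+\bar k\sqrt q)}\,/\,n .$$

### 3.4 Confidence sets and computation

**Corollary 3.4.** *Let $p,q\to\infty$ and $k=o(n)$.*

1. *If $k=o(\sqrt{nq})$, then $\hat\theta_D$ is efficient on $\mathcal P$. So is $\hat\theta_A$ when it is given the true $\Sigma$.*
2. *If $k=o(q)$, then $\hat\theta_O$ is oracle efficient on $\mathcal P$.*
3. *If $q\le n$ and $k\log q=o(\sqrt n\,q^{1/4})$, then $\hat\theta_F$ is efficient on $\mathcal P$.*

*Take $a=\hat a$ in case 2 and $a=a_0$ otherwise. For each $\eta>0$, the ball around the estimate with squared radius $(1+\eta)\hat m\|a\|^2$ contains $\theta$ with probability tending to one, uniformly on $\mathcal P$. Its squared radius is at most $1+\eta+o_P(1)$ times the corresponding benchmark, $Vm/n$ or $V_Sm/n$.*

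Each of $\hat\theta_A$, $\hat\theta_O$ and $\hat\theta_F$ needs polynomially many matrix operations and second-order cone programs of polynomial size. We treat these as solved exactly, and this is what we mean by polynomial time.

*Remark.* In each case, all but $o(q)$ coordinates of the remainder are $o(n^{-1/2})$. We do not claim this for a prespecified coordinate. The proof of Theorem 4.1 shows that, for a single coordinate, the $\sqrt n$ barrier remains for every $q$.

## 4 Minimax optimal performance

### 4.1 Independent responses

The boundaries above are already present when $\Sigma=I$ is known.

**Theorem 4.1.** *Let $p,q\to\infty$, $k=o(n)$ and $2\le s\le p^{1/3}$. Every estimator $\hat\theta$ satisfies the following.*

1. *For each $\eta>0$,*
$$\liminf\ \sup_{\mathcal P_I}\ \mathbb P\Big(n\|\hat\theta-\theta\|^2\ge(1-\eta)Vq+\frac{k^2}{1024\,n}\Big)\ge\frac12 .$$
2. *If $k\ge80q$, then $\sup_{\mathcal P_I}\mathbb P\big(n\|\hat\theta-\theta\|^2>\tfrac98V_Sq\big)\to1$.*

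Under these conditions, therefore, the minimax rate in probability on both $\mathcal P$ and $\mathcal P_I$ is $\sqrt{q/n}+k/n$, and an efficient estimator exists if and only if $k=o(\sqrt{nq})$. Part 1 adapts the construction of Ren et al. (2015) and Cai and Guo (2017). Part 2 uses a design with one large eigenvalue, which (A2) permits.

### 4.2 Correlated responses

An unknown $\Sigma$ can conceal a bad direction from the residuals, much as unknown covariances create computational barriers in sparse canonical correlation analysis (Gao et al., 2017). We quantify this in the low-degree framework (Kunisky et al., 2019).

**Theorem 4.2.** *Under the conditions of Theorem 4.1, let $1\le d\le n$, and let $\mathbb P_0$ be the law of $(X,Y)$ at $(B,C,\Sigma)=(0,I,I)$. There is a mixture $\mathbb P_1$ of laws in $\mathcal P$, each having*
$$\|\theta\|^2\ge c\,\frac kn\min\Big\{1,\frac kn\sqrt{q/d}\Big\},$$
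*such that $|\mathbb E_1\psi-\mathbb E_0\psi|\le o(1)\sqrt{\operatorname{Var}_0\psi}$, uniformly over polynomials $\psi(X,Y)$ of degree at most $d$.*

If $k\gg\max\{q,\sqrt n(qd)^{1/4}\}$, an efficient estimator would distinguish $\mathbb P_1$ from $\mathbb P_0$, although no polynomial of degree $d$ separates them. For polylogarithmic $d$, this matches cases 2 and 3 of Corollary 3.4 up to logarithmic factors. It is evidence of computational hardness, not a lower bound for all polynomial-time algorithms.

## 5 Conclusion

Under (A1)–(A3), many responses move the boundary for efficient inference on a row from $s\log p\approx\sqrt n$ to $s\log p\approx\sqrt{nq}$, as long as $s\log p=o(n)$. They also make the oracle error uniformly attainable once $q\gg s\log p$. When $\Sigma$ is known, varying the reference distribution reaches the first boundary in polynomial time. Our results are theoretical, and the constants have not been tuned for practice. Adaptation to $s$, non-Gaussian errors and the exact constant at the oracle boundary remain open.

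## A Proofs

### A.1 Preliminaries

In Sections A.1 and A.2 we divide $X$ by $\sqrt n$. We multiply $B$, its estimates, all weight vectors, $\lambda$ and $\lambda_0$ by $\sqrt n$. Then $XB$, $X^Ta$ and $G_t$ are unchanged, and the loss defining $\mathcal T_\lambda$ becomes $\frac12\|Y'-XB'\|_F^2$. Write $\|\Delta\|_{2,1}$ for the sum of the row norms of $\Delta$, and $P_{\mathcal L}$ for the projection onto a subspace $\mathcal L$.

We use two standard bounds (Vershynin, 2018), each valid with probability at least $1-2e^{-x}$. For $\xi\sim\mathcal N(0,\Omega)$ and an $n_1\times n_2$ standard Gaussian matrix $Z$,
$$\big|\|\xi\|^2-\operatorname{Tr}\Omega\big|\le K(\|\Omega\|_F\sqrt x+\|\Omega\|x),\tag{A.1}$$
$$\|Z^TZ-n_1I\|\le K\big(\sqrt{n_1(n_2+x)}+n_2+x\big).\tag{A.2}$$

**Lemma A.1.** *If $k\le cn$, the following hold together with probability at least $1-K/p$.*

(i) *$\|Xu\|\ge c\|u\|-K\sqrt{\log p/n}\,\|u\|_1$ for all $u$.*

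(ii) *$\|X_A^TX_A-C_{AA}\|\le K\sqrt{k/n}$ for all $|A|\le2s$. Hence $c\|u\|\le\|Xu\|\le K\|u\|$ for $2s$-sparse $u$.*

(iii) *The program for $a_0$ is feasible, and $c\le\|a_0\|^2\le V+K\sqrt{k/n}$.*

(iv) *Let $\Pi$ project onto the span of the rows of $B$. For every subspace $\mathcal L$ spanned by $a_0$ and at most $2s$ columns of $X$,*
$$\|P_{\mathcal L}(EE^T-mI)P_{\mathcal L}\|\le K(\sqrt{kq}+k),\qquad\|P_{\mathcal L}E\|^2\le K(k+q),\qquad\|P_{\mathcal L}E\Pi\|^2\le Kk .$$

(v) *$\max_j\|x_j^TE\|^2\le K(q+\log p)$ and $\big|\|E\|_F^2/n-m\big|\le Kq\sqrt{k/n}$.*

*Also, with probability at least $1-e^{-5q}$,*

(vi) *$\|E^TE-n\Sigma\|\le K(q+\sqrt{nq})$.*

*Proof.* Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ke^{-cn}$, every $u$ satisfies
$$\|Xu\|\ge\tfrac14\|C^{1/2}u\|-9\max_jC_{jj}^{1/2}\sqrt{\log p/n}\,\|u\|_1 .$$
This gives (i). Part (ii) follows from (A.2), the bound $\|C_{AA}\|\le2\kappa$, and a union bound with $x=Kk$.

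For (iii), let $a^\circ=XC^{-1}e_1$. Each entry of $X^Ta^\circ-e_1$ is a centered average of products of two Gaussians with variances at most $\kappa$. Bernstein's inequality and a union bound show that $a^\circ$ is feasible, and (A.1) gives $\|a^\circ\|^2\le V+K\sqrt{k/n}$. The lower bound follows from $x_1^Ta_0\ge1/2$.

Now condition on $X$. For a unit vector $u$, we have $E^Tu\sim\mathcal N(0,\Sigma)$. Apply (A.1) with $x=Kk$ on a $1/4$-net of the unit sphere of each $\mathcal L$. There are at most $p^{2s}9^{2s+1}$ points in all. This proves the first bound in (iv), which implies the second. Since $\Sigma^{1/2}\Pi$ has rank at most $s$ and norm at most one, the third follows from (A.2) for a $(2s+1)\times s$ matrix and a union bound. Part (v) follows from (A.1), and (vi) from (A.2). ∎

In the rest of Sections A.1 and A.2 we work on the event (i)–(v). We add (vi) for Theorems 3.1 and 3.2.

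**Lemma A.2.** *Let $Y'=XB'+E'$, where the non-zero rows of $B'$ lie in $S$. If $\|X_A^TE'\|_F\le\lambda'\sqrt s/2$ for all $|A|\le s$, then $\|\mathcal T_{\lambda'}(Y')-B'\|_F\le K\lambda'\sqrt s$.*

*Proof.* Let $\Delta$ be the error before truncation. Outside its $s$ longest rows, every row of $X^TE'$ has norm at most $\lambda'/2$. Hence
$$\langle E',X\Delta\rangle\le\tfrac{\lambda'}2\big(\sqrt s\|\Delta\|_F+\|\Delta\|_{2,1}\big).$$
Comparing the objective at the minimizer and at $B'$ gives
$$\tfrac12\|X\Delta\|_F^2\le\langle E',X\Delta\rangle+\lambda'\big(2\sqrt s\|\Delta\|_F-\|\Delta\|_{2,1}\big).$$
Therefore $\|X\Delta\|_F^2+\lambda'\|\Delta\|_{2,1}\le5\lambda'\sqrt s\|\Delta\|_F$. Apply (i) to each column and use Minkowski's inequality:
$$\|X\Delta\|_F\ge c\|\Delta\|_F-K\sqrt{\log p/n}\,\|\Delta\|_{2,1}\ge\tfrac c2\|\Delta\|_F .$$
Thus $\|\Delta\|_F\le K\lambda'\sqrt s$. Truncation is a best approximation by a matrix with $s$ non-zero rows, so it at most doubles the error. ∎

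The lemma is deterministic. By (ii) and (iv), for $|A|\le s$ and $\operatorname{Tr}W=1$,
$$\|X_A^TEW^{1/2}\|_F\le\|X_A^TE\|\le K\sqrt{k+q},$$
and the same bound holds for $\|X_A^TEv\|$. So, simultaneously for all $W\succ0$ of trace one and all unit $v$,
$$\|X(\hat B_W-B)W^{1/2}\|_F^2\le K(k+q),\qquad\|\mathcal T_\lambda(Yv)-Bv\|_1\le K\sqrt{s(k+q)} .\tag{A.3}$$
Using (v) instead, we obtain
$$\|X(\hat B_0-B)\|_F^2\le Ks(q+\log p)\le Kqk,\qquad|\hat m-m|\le Kq\sqrt{k/n}.\tag{A.4}$$

### A.2 Upper bounds

*Proof of Theorem 2.1.* Put $\theta^\circ=\theta+E^Ta_0$. By (2.1) for the response $Yv$, and by (A.3),
$$|\hat t(v)-v^T\theta^\circ|\le R:=K\sqrt{k(k+q)/n}\qquad\text{for all }v\in\mathcal N .$$
Since $D(\hat\theta_D)\ge D(\theta^\circ)$, we get $\max_{v\in\mathcal N}|v^T(\hat\theta_D-\theta^\circ)|\le2R$. The net property gives $\|\hat\theta_D-\theta^\circ\|\le4R$. The bounds on $\|a_0\|$ are (iii). ∎

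*Proof of Theorem 3.1.* Let $\Delta_t=\hat B_{W_t}-B$ and $H_t=\Delta_t^TX^TX\Delta_t$. For a unit vector $v$,
$$v^TG_tv=\|X\Delta_tv\|^2-2\langle Ev,X\Delta_tv\rangle+v^T(E^TE-n\Sigma_0)v .$$
The vector $\Delta_tv$ is $2s$-sparse. By (iv), the middle term is at most $\frac12\|X\Delta_tv\|^2+K(k+q)$ in absolute value. With (vi), this gives
$$\tfrac12H_t-K\rho I\preceq G_t\preceq\tfrac32H_t+K\rho I .\tag{A.5}$$

By (A.3), $\operatorname{Tr}(W_tH_t)\le K\rho$. Hence $\operatorname{Tr}(U_tH_t)\le K\rho$ and $\operatorname{Tr}H_t\le Kq\rho$. It follows that $\operatorname{Tr}(U_tG_t)\le K\rho$ and $\|G_t\|\le Kq\rho$. These constants do not depend on $K_2$, so we may choose $K_2$ such that $\|\alpha G_t\|\le1/q$.

Let $\Psi_t=\log\operatorname{Tr}\exp(\alpha\sum_{i\le t}G_i)$, so that $\Psi_0=\log q$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\Psi_t-\Psi_{t-1}\le\log\operatorname{Tr}(U_te^{\alpha G_t})\le\alpha K\rho+q^{-2}.$$
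Summing over $t$,
$$\lambda_{\max}\Big(\frac1N\sum_tG_t\Big)\le\frac{\Psi_N}{\alpha N}\le\frac{\log q}{\alpha N}+K\rho+\frac1{\alpha q^2}\le(K+2K_2)\rho .$$
By (A.5), $N^{-1}\sum_tH_t\preceq K\rho I$. Consequently, for every unit $v$,
$$\|(\bar B-B)v\|_1\le\frac{\sqrt{2s}}N\sum_t\|\Delta_tv\|\le K\sqrt s\Big(\frac1N\sum_tv^TH_tv\Big)^{1/2}\le K\sqrt{s\rho}.$$
The remainder bound follows from (2.2). For $\zeta=0$ we have $k\rho/n\le K(q+k^2/n)$, which gives the stated rate. ∎

*Proof of Theorem 3.2.* Put $M=XB-x_1\theta^T$, so that $Y^Ta=\theta+M^Ta+E^Ta$ for $a\in\mathcal A$. The vector $M^Ta$ lies in the range of $\Pi$.

Let $a_S=X_S(X_S^TX_S)^{-1}e_1$. Then $M^Ta_S=0$. By (ii), $a_S\in\mathcal A$ and $\|a_S\|^2\le V_S+K\epsilon^2$. Define
$$a_*=\arg\min_{a\in\mathcal A}\ \{\|M^Ta\|^2+\epsilon q\|a\|^2\}.$$
Comparison with $a_S$ gives $\|a_*\|\le\|a_S\|$ and $\|M^Ta_*\|^2\le K\epsilon q$. Also $\|a_*\|\ge1/\|x_1\|\ge c$.

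*Noise bounds.* Take $Xu\in\mathcal A$, order the entries of $u$ by magnitude, and cut them into blocks of length $s$. The Euclidean norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt s\le4\kappa$. Apply (ii) and (iv) to blocks and pairs of blocks, and use (A.4). For all $a,a'\in\mathcal A\cup\{a_0\}$, we get
$$\|a\|\le K,\qquad|a^T(EE^T-\hat mI)a'|\le K\epsilon^2q,\qquad\|\Pi E^Ta\|\le K\epsilon^2\sqrt q .\tag{A.6}$$
Moreover $cq\le\hat m\le Kq$. Theorem 3.1, with $\rho\le K(n+q)$, gives $\hat\theta_A=\theta+E^Ta_0+r$ with $\|r\|\le K\epsilon^2\sqrt q$.

*Approximate stationarity.* On $\mathcal A$ we have $Q\ge-Kq$. Comparing $a^{(1)}$ with $a_S$ gives
$$Q(a^{(1)})\le\|E^T(a_S-a_0)-r\|^2+\epsilon q\|a_S\|^2\le Kq .$$
For $t\ge1$, we have $Q(a^{(t+1)})+\hat m\|a^{(t+1)}-a^{(t)}\|^2\le Q(a^{(t)})$. So the shortest step has length at most $K\epsilon^2$. Put $h=\hat a-a_*$. The first-order condition for that step yields
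$$\langle\nabla Q(\hat a),h\rangle\le K\epsilon^2q .\tag{A.7}$$

*Comparison with $a_*$.* Since $x_1^Th=0$,
$$\tfrac12\langle\nabla Q(\hat a),h\rangle=\big\langle M^T\hat a+E^T(\hat a-a_0)-r,\ M^Th+E^Th\big\rangle-\hat m\langle\hat a-a_0,h\rangle+\epsilon q\langle\hat a,h\rangle .$$
The first-order condition for $a_*$ gives
$$\langle M^T\hat a,M^Th\rangle+\epsilon q\langle\hat a,h\rangle\ge\|M^Th\|^2+\epsilon q\|h\|^2 .$$
The remaining terms are
$$\langle M^T\hat a,\Pi E^Th\rangle,\quad\langle\Pi E^T(\hat a-a_0),M^Th\rangle,\quad(\hat a-a_0)^T(EE^T-\hat mI)h,\quad-\langle r,M^Th+E^Th\rangle .$$
By (A.6) and the bounds on $r$ and $M^Ta_*$, each is at most $K\epsilon^2\sqrt q\,(\|M^Th\|+\sqrt q)$ in absolute value. So (A.7) implies
$$\|M^Th\|^2+\epsilon q\|h\|^2\le K\epsilon^2\sqrt q\,\big(\|M^Th\|+\sqrt q\big).$$
Hence $\|M^Th\|^2\le K\epsilon^2q$ and $\|h\|^2\le K\epsilon$. By (A.6), $\|E^Th\|^2\le K\epsilon q$. The theorem follows from
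$$\hat\theta_O-\theta-E^Ta_*=M^Ta_*+M^Th+E^Th .\qquad∎$$

*Proof of Theorem 3.3.* We apply the usual contraction argument for forward selection (Das and Kempe, 2011) after removing the mean contribution of the noise. For $|T|\le\bar s$, let $P_T$ project onto the columns indexed by $T$. Put
$$\omega(T)=\|P_T^\perp XB\|_F^2,\qquad\Phi(T)=\|P_T^\perp Y\|_F^2+m|T|-\|E\|_F^2,\qquad\nu=\bar k\sqrt q .$$

If $S\not\subseteq T$, let $Z_T$ have columns $P_T^\perp x_j/\|P_T^\perp x_j\|$ for $j\in S\setminus T$. By (i), $\|Xu\|\ge c\|u\|$ for $2\bar s$-sparse $u$. Together with (ii), this puts the singular values of $Z_T$ in $[c,K]$. The columns of $P_T^\perp XB$ lie in the range of $Z_T$, so $\|Z_T^TXB\|_F^2\ge c\,\omega(T)$.

Expand the squares in $\|Z_T^TY\|_F^2$ and $\Phi(T)$. Bound the cross terms by the Gaussian tail inequality and the quadratic terms by (A.1), with $x=K\bar k$, and bound $\|P_TE\|$ by (A.2). A union bound shows that, with probability at least $1-K/p$, for all such $T$,
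$$\|Z_T^TY\|_F^2\ge m|S\setminus T|+c\,\omega(T)-K\nu,$$
and for all $|T|\le\bar s$,
$$|\Phi(T)-\omega(T)|\le\tfrac12\omega(T)+K\nu,\qquad\|P_TE\|^2\le K(q+\bar k).$$

Suppose $\omega(T)\ge K'\nu$ for a large constant $K'$. Then $\omega(T)/4\le\Phi(T)\le2\omega(T)$. The best addition reduces the residual sum of squares by at least the average reduction over $S\setminus T$, which is at least $m+c\,\omega(T)/s$. So that step multiplies $\Phi$ by at most $1-c/s$.

The quantity $\omega$ never increases along the path, and it starts below $Kq\nu$ by (A.4). For $K_3$ large, the final set therefore has $\omega(T)\le K'\nu$. Its least squares error $\Delta$ has at most $2\bar s$ non-zero rows and satisfies $X\Delta=P_TE-P_T^\perp XB$. Thus $\|\Delta v\|_1\le K\sqrt{\bar s(q+\nu)}$ for all unit $v$, and (2.2) finishes the proof. ∎

*Proof of Corollary 3.4.* In each case the remainder is $o_P(\sqrt q)$, uniformly. For $a=a_0$ or $a=a_*$, conditionally on $X$, the ratio $\|E^Ta\|^2/(m\|a\|^2)$ has mean one and variance at most $2\kappa^2/q$. The claims follow from the bounds on $\|a_0\|$, $\|a_*\|$ and $\|\hat a-a_*\|$, together with (A.4) and $V\ge V_S\ge1/\kappa$. ∎

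### A.3 Lower bounds

We return to the original scale, and $x_j$ and $y$ now denote the variables of a single observation. Let $z_1,\dots,z_p$ be independent standard normals, and $z=(z_2,\dots,z_p)$. Let $J$ be a uniform subset of $\{2,\dots,p\}$ of size $s'=s-1$. Put
$$u_J=\mathbf 1_J/\sqrt{s'},\qquad f=u_J^Tz,\qquad\tau^2=\frac{s'\log p}{16n}\ge\frac k{32n}.$$
Note that $\tau\to0$. Let $J'$ be an independent copy of $J$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial. Since $s\le p^{1/3}$,
$$\mathbb E\,p^{|J\cap J'|/4}\le\Big(1+\frac{s'p^{1/4}}{p-1}\Big)^{s'}\to1 .\tag{A.8}$$

**Lemma A.3.** *Given $J$, let $w$ be a standard normal vector, jointly Gaussian with $z$, with $\operatorname{Cov}(w,z)=\gamma u_J^T$. Suppose $\gamma$ is fixed and $\|\gamma\|^2\le2\tau^2$. Then the law of $n$ copies of $(w,z)$, averaged over their common $J$, is within $o(1)$ in total variation of the law under which $w$ and $z$ are independent. This holds uniformly in $\gamma$ and its dimension.*

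*Proof.* By Mehler's formula, the likelihood ratio of one copy is
$$\sum_{i\ge0}\|\gamma\|^i\,h_i(f)\,h_i(\gamma^Tw/\|\gamma\|),$$
where the $h_i$ are orthonormal Hermite polynomials. Take two parameters $(J,\gamma)$ and $(J',\gamma')$ with $\|\gamma\|,\|\gamma'\|<1$. The components of degree $2i$ of their $n$-sample likelihood ratios then have inner product
$$\binom{n+i-1}{i}\xi^i,\qquad\xi=\frac{|J\cap J'|}{s'}\,\gamma^T\gamma' .\tag{A.9}$$
For $\gamma'=\gamma$, these sum to $(1-\xi)^{-n}\le e^{2n\xi}\le p^{|J\cap J'|/4}$. By (A.8), the $\chi^2$ divergence tends to zero. ∎

By whitening, the lemma also applies when $w$ has any nonsingular covariance not depending on $J$. In that case $\|\gamma\|^2$ is the squared multiple correlation of $f$ with $w$.

*Proof of Theorem 4.1, part 1.* Choose a random sign. Let $x_j=z_j$ for $j\ge2$, and set
$$x_1=\pm\tau f+\sqrt{1-\tau^2}\,z_1,\qquad y_1=\mp\tau^2x_1+\tau f+\varepsilon_1,\qquad y_l=\theta_lx_1+\varepsilon_l\quad(l\ge2),$$
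where the $\varepsilon_l$ and $\theta_2,\dots,\theta_q$ are independent standard normals. The eigenvalues of $C$ lie in $[1-\tau,1+\tau]$. So these parameters belong to $\mathcal P_I$, and $V=(1-\tau^2)^{-1}\to1$.

Under either sign, $x_1$ and $y_1$ are uncorrelated, with variances $1$ and $1+\tau^2-\tau^4$. Their squared multiple correlation with $f$ is at most $2\tau^2$. By Lemma A.3, both signs give laws of $(X,y_1)$ within $o(1)$ of the same law. The other responses are generated from $x_1$ in the same way under both signs. Since $\theta_1=\mp\tau^2$, we have $|\hat\theta_1-\theta_1|\ge\tau^2$ with probability at least $1/2-o(1)$.

Given the data, $\theta_2,\dots,\theta_q$ are independent normals with a common variance $(1+o_P(1))/n$. By Anderson's inequality, $n\sum_{l\ge2}(\hat\theta_l-\theta_l)^2\ge(1-\eta)Vq$ with probability tending to one. Adding the two errors, and using $n\tau^4\ge k^2/(1024n)$, proves the claim. ∎

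*Proof of Theorem 4.1, part 2.* Let $\phi$ be another independent standard normal. Set $x_1=z_1+\phi$ and $x_j=z_j+\phi/\sqrt{s'}$ for $j\ge2$. Then $C=I+\ell\ell^T$, with $\ell=(1,s'^{-1/2},\dots,s'^{-1/2})^T$. Any $s$ entries of $\ell$ have squared norm at most $2$, so (A2) holds.

Independently draw $\theta\sim\mathcal N(0,I_q)$ and $g\sim\mathcal N(0,4I_q/n)$. Put $b_j=g/\sqrt{s'}$ for $j\in J$, and let the other rows $j\ge2$ vanish. Then $V_S=2/3$, and
$$y=\theta x_1+g\phi+gf+\varepsilon .$$

Reveal $\phi$ to the estimator, so that the data are $z$ and $w=(x_1,\phi,y)$. For fixed $(\theta,g)$, the squared multiple correlation of $f$ with $w$ is at most $\|g\|^2$. Since $k\ge80q$, we have $\|g\|^2\le5q/n\le2\tau^2$ with probability tending to one. By Lemma A.3, the joint law of $(\theta,g)$ and the data is within $o(1)$ of a law $\mathbb Q$ under which $z$ is independent of everything else and
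$$y\mid x_1,\phi,\theta,g\ \sim\ \mathcal N(\theta x_1+g\phi,\ I+gg^T).$$
Let $\mathbb Q'$ be the same law with $I$ in place of $I+gg^T$. Then
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\le\tfrac n4\,\mathbb E\|g\|^4=O(q^2/n)=o(q).$$

Under $\mathbb Q'$, the pairs $(\theta_l,g_l)$ are independent and Gaussian given the data. Their common precision matrix, divided by $n$, converges in probability to
$$\begin{pmatrix}2&1\\1&5/4\end{pmatrix}.$$
So the posterior variance $\sigma_n^2$ of $\theta_l$ satisfies $n\sigma_n^2\to5/6$. This convergence holds under both laws, because $\sigma_n^2$ depends only on the samples of $(x_1,\phi)$.

Let $\mathcal E=\{n\sigma_n^2\ge4/5,\ n\|\hat\theta-\theta\|^2\le3q/4\}$. By Anderson's inequality,
$$\mathbb Q'(\mathcal E)\le\mathbb P(\chi_q^2\le15q/16)\le e^{-cq}.$$
The data processing inequality gives
$$\mathbb Q(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')+\log2}{cq}\to0 .$$
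Since $3/4=\frac98V_S$, the claim follows. ∎

*Proof of Theorem 4.2.* Let $\beta^2=\min\{1/2,\ \tau^2\sqrt{q/d}\}$, and draw $g$ uniformly from $\{\pm\beta/\sqrt q\}^q$. Let $x_j=z_j$ for $j\ge2$, and set
$$x_1=\tau f+\sqrt{1-\tau^2}\,z_1,\qquad y=g(f-\tau x_1)+\varepsilon,\qquad\varepsilon\sim\mathcal N\big(0,\ I-(1-\tau^2)gg^T\big).$$
These parameters belong to $\mathcal P$, and $\theta=-\tau g$ has the required length.

The vector $w=(x_1,y)$ is standard normal, with $\operatorname{Cov}(w,z)=\gamma u_J^T$ and $\gamma=(\tau,(1-\tau^2)g)$. Let $\gamma'$ be an independent copy. For $1\le i\le d$, Khintchine's inequality gives
$$\big(\mathbb E|\gamma^T\gamma'|^i\big)^{1/i}\le\tau^2+\beta^2\sqrt{d/q}\le2\tau^2 .$$

Let $L^{\le d}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $d$. For $i\le n$ we have $\binom{n+i-1}i\le(2n)^i/i!$. So (A.9) and (A.8) yield
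$$\mathbb E_0(L^{\le d})^2\le\mathbb E\sum_{i\le d/2}\frac1{i!}\Big(\frac{4n\tau^2|J\cap J'|}{s'}\Big)^i\le\mathbb E\,p^{|J\cap J'|/4}\to1 .$$
Hence $\mathbb E_0(L^{\le d}-1)^2\to0$. Finally,
$$\mathbb E_1\psi-\mathbb E_0\psi=\mathbb E_0\big[(L^{\le d}-1)(\psi-\mathbb E_0\psi)\big],$$
and the Cauchy–Schwarz inequality completes the proof. ∎
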